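\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Rate Region for Secure XOR of a Doubly Symmetric Binary Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users observe a doubly symmetric binary source with parameter $p$, and a third must compute the XOR of their data. The users are honest-but-curious, and both the error probability and the leakage to any single user must vanish with the block length. Data, Dey, Mishra, and Prabhakaran (2014) showed that the optimal rate is the binary entropy of $p$, simultaneously for all three links and for the private randomness.

We give a simpler, self-contained proof of this theorem for the same class of interactive, variable-length protocols. The converse bounds one quantity: the mutual information between the transcripts on the two links of an input holder, given the data. This takes two uses of the chain rule and one use of each correctness and privacy condition, and it yields the communication and randomness bounds together. An appendix confirms the belief of those authors that the theorem remains true when the two ends of a link may use all they know to agree on its prefix-free codes.
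\end{abstract}

\section{Introduction}\label{sec:intro}

Secure multiparty computation lets several users evaluate a function of their joint data while each learns only what follows from its own input and output. Ben-Or, Goldwasser, and Wigderson~\cite{BGW88} and Chaum, Cr\'epeau, and Damg{\aa}rd~\cite{CCD88} proved that private links and private randomness suffice for this against any honest-but-curious minority. How much of these resources is needed is less well understood. For three users, zero error and perfect privacy, general lower bounds were given in~\cite{DataPP14}.

This paper concerns a secure version of the problem of K\"orner and Marton~\cite{KornerM79}. Alice and Bob hold uniform bit strings $X^n$ and $Y^n$ whose XOR $Z^n$ is i.i.d.\ Bernoulli($p$) and independent of either string. Charlie must recover $Z^n$ with vanishing error. Data, Dey, Mishra, and Prabhakaran~\cite{DDMP14} showed that the optimal rate is $H(Z)$ on every link and for the randomness. Their protocol adds a one-time pad to the K\"orner--Marton code.

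Most of the work in~\cite{DDMP14} is in the converse. It follows the information that the transcripts carry about $X^n$, and so it has to introduce, and later cancel, the correlation $I(X^n;Y^n)$ and its conditional versions. A chain of thirteen steps bounds the entropy of the Alice--Bob transcript. The other links are handled by entering this chain midway, and the randomness by a further chain of six steps.

We follow $Z^n$ instead, and we bound a different quantity. With $M_{12}$ and $M_{13}$ denoting the transcripts on Alice's links, we show that
\[
I(M_{12};M_{13}|X^n,Y^n)\geq nH(Z)-o(n).
\]
The left side is at most the expected length of either transcript, and it is also at most the randomness used. Up to exchanging Alice and Bob, this inequality is therefore the whole converse. Since $Z^n$ is independent of each input, no correlation term arises, and the derivation has four steps with nothing to cancel. The protocol we use for achievability is that of~\cite{DDMP14}. The two standard facts about protocols in Lemma~\ref{lem:basic} are also used there. We include proofs of all of these.

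Our calculation is modelled on Shannon's bound on the key of a cipher~\cite{Shannon49} and on the entropy bounds for shares of a secret (see, e.g.,~\cite{CDGV93}). The view of transcripts as shares appears in~\cite{DataPP14}. Among other related works, Lee and Abbe~\cite{LeeAbbe14} study secure sums in the average case under a weaker notion of privacy. Data, Prabhakaran, and Prabhakaran~\cite{DataPP16} obtain asymptotic lower bounds for general functions. Their tools include a secure data processing inequality and an information inequality for three-user protocols, neither of which is needed here. Secure summation among many users has recently been treated by Chou, Kliewer, and Yener~\cite{CKY26} for one-way communication and by Sun~\cite{Sun26} with interaction. Both assume independent uniform inputs, which here is the case $p=1/2$.

\section{Problem Definition and Statement of Results}\label{sec:problem}

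The model is that of~\cite{DDMP14}. Fix $0\leq p\leq 1/2$. Let $X$ be a uniform bit, let $Z$ be an independent Bernoulli($p$) bit, and put $Y=X\oplus Z$. Alice (user~1) and Bob (user~2) observe $X^n$ and $Y^n$, respectively, from $n$ independent copies of this source. Charlie (user~3) has no input. Note that any two of $X^n,Y^n,Z^n$ determine the third, and that $Z^n$ is independent of $X^n$ and also of $Y^n$. Each user has a private random variable. These variables are independent of one another and of the data.

\begin{definition}\label{def:protocol}
A \emph{protocol} $\Pi_n$ runs in rounds $t=1,2,\ldots$. In each round, every user sends each of the others a binary string, possibly empty, over a private link. The string is a function of the sender's \emph{view}: its input (if any), its private randomness, and the messages of earlier rounds on its links. Every message belongs to a prefix-free code determined by the earlier rounds on the same link. With probability~1 the protocol ends after finitely many rounds, and all later messages are empty. Charlie then outputs a function $\hat Z^n$ of his view.
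\end{definition}

Let $M_{ij}^t$ be the list of messages on link $ij$, in both directions, through round $t$. The \emph{transcript} of the link is $M_{ij}=M_{ij}^\infty$, and $L_{ij}$ is its total length in bits.

\begin{definition}
The \emph{rates} of $\Pi_n$ are $r_{ij,n}=\frac1n\mathbb{E}[L_{ij}]$ for the three links and
\[
\rho_n=\tfrac1n H(M_{12},M_{13},M_{23}|X^n,Y^n)
\]
for the randomness. Its \emph{leakage rates} to the three users are
\begin{align*}
\epsilon_1&=\tfrac1n I(M_{12},M_{13};Y^n|X^n),\\
\epsilon_2&=\tfrac1n I(M_{12},M_{23};X^n|Y^n),\\
\epsilon_3&=\tfrac1n I(M_{13},M_{23};X^n,Y^n|Z^n).
\end{align*}
\end{definition}

\begin{definition}
A quadruple $(R_{13},R_{23},R_{12},\rho)$ is \emph{achievable} if there are protocols $(\Pi_n)_{n\geq1}$ with $r_{ij,n}\leq R_{ij}$ and $\rho_n\leq\rho$ for which $P(\hat Z^n\neq Z^n)$, $n\epsilon_1$, $n\epsilon_2$ and $n\epsilon_3$ all tend to $0$. The \emph{rate region} $\mathcal R$ is the closure of the set of such quadruples.
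\end{definition}

\begin{theorem}[Theorem~1 of~\cite{DDMP14}]\label{thm:main}
\[
\mathcal R=\{(R_{13},R_{23},R_{12},\rho):R_{13},R_{23},R_{12},\rho\geq H(Z)\}.
\]
\end{theorem}

\noindent\emph{Remark 1:} As in~\cite{DDMP14}, both directions are proved in a stronger form. The protocol has perfect privacy, $\epsilon_1=\epsilon_2=\epsilon_3=0$. The converse assumes only vanishing error and weak privacy, $\epsilon_1,\epsilon_2,\epsilon_3\to0$.

\noindent\emph{Remark 2:} The Appendix relaxes the condition on the codes in Definition~\ref{def:protocol}. The proof of Theorem~\ref{thm:main} does not depend on it.

\section{Proof of Achievability}\label{sec:ach}

Let $R>R'>H(Z)$ and $m=\lfloor nR\rfloor$. We first recall the usual construction of a linear source code. The set
\[
\mathcal T=\{z:P(Z^n=z)\geq2^{-nR'}\}
\]
has at most $2^{nR'}$ elements, and $P(Z^n\in\mathcal T)\to1$ by the law of large numbers. A uniformly random $m\times n$ binary matrix $\Lambda$ maps two given distinct strings to the same value with probability $2^{-m}$. Decode $\Lambda Z^n$ to any element of $\mathcal T$ with that image, or arbitrarily if there is none. The error probability, averaged over $\Lambda$, is at most $P(Z^n\notin\mathcal T)+2^{nR'-m}\to0$. Fix a $\Lambda$ that is no worse than this average.

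Alice draws a uniform $m$-bit string $K$ and sends it to Bob. Each of them then sends Charlie one message, so that
\[
M_{12}=K,\quad M_{13}=K\oplus\Lambda X^n,\quad M_{23}=K\oplus\Lambda Y^n.
\]
Charlie decodes $M_{13}\oplus M_{23}=\Lambda Z^n$. All four rates equal $m/n\leq R$.

Each transcript on its own is independent of $(X^n,Y^n)$. The two transcripts seen by Alice, Bob, and Charlie differ by $\Lambda X^n$, $\Lambda Y^n$, and $\Lambda Z^n$, respectively. So in each $\epsilon_i$, one transcript is a function of the other and of the conditioning variable. It may be dropped, which gives $\epsilon_i=0$. Hence every quadruple with all entries above $H(Z)$ is achievable, and taking the closure finishes the proof.

\section{Proof of Converse}\label{sec:converse}

Consider protocols with $r_{ij,n}\leq R_{ij}$, $\rho_n\leq\rho$, vanishing error, and $\epsilon_1,\epsilon_2,\epsilon_3\to0$. By Fano's inequality,
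\[
\epsilon_4:=\tfrac1nH(Z^n|\hat Z^n)\leq\tfrac1n+P(\hat Z^n\neq Z^n)\to0.
\]
Put $\epsilon=\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4$. The rules of the protocol enter only through two standard facts. The second comes from the rectangle property of communication protocols~\cite{KN97}.

\begin{lemma}\label{lem:basic}
Every protocol satisfies
\begin{enumerate}
\item[(i)] $H(M_{ij})\leq\mathbb E[L_{ij}]$ on each link;
\item[(ii)] $H(Z^n|Y^n,M_{12},M_{13})\leq n\epsilon_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Concatenate the messages of the link round by round, taking the two directions in a fixed order. At the first message where two possible transcripts differ, they contain distinct words of the same prefix-free code. So the concatenations form a prefix-free code for $M_{ij}$. The expected length of such a code is at least the entropy~\cite[Theorems~5.2.2 and~5.3.1]{CoverT}.

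(ii) Let $U$ consist of $X^n$ and Alice's randomness, and let $V$ consist of $Y^n$ and the randomness of Bob and Charlie. By induction on the rounds, $(M_{12},M_{13})$ equals a given $\tau$ exactly when each of the two sides, Alice and the pair Bob--Charlie, sends its messages in $\tau$ on being fed the other side's. This event therefore has the form $\{U\in S,\ V\in S'\}$, and on it the views of Bob and Charlie are functions of $V$.

Given $Y^n=y$, the variables $U$ and $V$ are independent, and conditioning on an event of this form keeps them so. Then $Z^n$ is a function of $U$, and $\hat Z^n$ is a function of $V$. Thus $Z^n-(Y^n,M_{12},M_{13})-\hat Z^n$ is a Markov chain, and (ii) is the data processing inequality.
\end{proof}

We now apply the chain rule twice, starting from $nH(Z)=H(Z^n|Y^n)$:
\begin{align}
nH(Z)&=H(Z^n|Y^n,M_{12},M_{13})+I(Z^n;M_{12}|Y^n)\nonumber\\
&\qquad+I(Z^n;M_{13}|Y^n,M_{12})\label{eq:one}\\
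&\leq n\epsilon_4+n\epsilon_2+I(Z^n,Y^n,M_{12};M_{13})\label{eq:two}\\
&=n\epsilon_4+n\epsilon_2+I(Z^n;M_{13})+I(Y^n;M_{13}|Z^n)\nonumber\\
&\qquad+I(M_{12};M_{13}|Y^n,Z^n)\label{eq:three}\\
&\leq n\epsilon+I(M_{12};M_{13}|X^n,Y^n).\label{eq:four}
\end{align}
Step \eqref{eq:two} uses Lemma~\ref{lem:basic}(ii), the general inequality $I(A;B|C)\leq I(A,C;B)$, and privacy against Bob:
\[
I(Z^n;M_{12}|Y^n)=I(X^n;M_{12}|Y^n)\leq n\epsilon_2.
\]
Step \eqref{eq:four} uses privacy against Charlie, $I(Y^n;M_{13}|Z^n)\leq n\epsilon_3$, and privacy against Alice: since $Z^n$ is independent of $X^n$,
\begin{align*}
I(Z^n;M_{13})&\leq I(Z^n;M_{13},X^n)\\
&=I(Y^n;M_{13}|X^n)\leq n\epsilon_1.
\end{align*}

The mutual information in \eqref{eq:four} is at most each of $H(M_{12})$, $H(M_{13})$ and $n\rho_n$. By Lemma~\ref{lem:basic}(i),
\[
\min(r_{12,n},r_{13,n},\rho_n)\geq H(Z)-\epsilon.
\]
Exchanging Alice and Bob preserves the source and $\epsilon$, so also $r_{23,n}\geq H(Z)-\epsilon$. Letting $n\to\infty$ gives $R_{13},R_{23},R_{12},\rho\geq H(Z)$. These inequalities pass to the closure, and Theorem~\ref{thm:main} is proved.

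\medskip
\noindent\emph{Remark 3:} For $p>0$, none of the four terms of $\epsilon$ in \eqref{eq:four} can be given a smaller coefficient. If Bob sends $\Lambda Y^n$ to Alice, who sends $\Lambda Z^n$ to Charlie, then only $\epsilon_1$ fails to vanish. The mirror image of this protocol isolates $\epsilon_2$. Sending $\Lambda X^n$ and $\Lambda Y^n$ directly to Charlie isolates $\epsilon_3$, and sending nothing isolates $\epsilon_4$. These protocols are deterministic, so the mutual information in \eqref{eq:four} is zero. The surviving $\epsilon_i$ is at most $R$, which may be arbitrarily close to $H(Z)$.

\appendix

Definition~\ref{def:protocol} requires each code to be determined by the past of its own link, as do~\cite{DDMP14,DataPP16}. In their closing remark, the authors of~\cite{DDMP14} expect that it is enough for the two users to agree on the code. They note that their bounds extend to this setting except for the one on $R_{12}$. We prove all four. A passage left commented out in the source file of~\cite{DDMP14} observes that codes determined by each user's past messages can be handled. The additional step here is to remove the dependence on inputs and private randomness.

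\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} and Remark~1 remain true if the prefix-free code for each round-$t$ message on link $ij$ is only required to equal, with probability~1, both a function of user $i$'s view and a function of user $j$'s view before round $t$.
\end{theorem}

\begin{proof}
Achievability is unchanged. Lemma~\ref{lem:basic}(ii) and \eqref{eq:one}--\eqref{eq:four} do not involve the codes, so they still hold and give $\rho\geq H(Z)$. It remains to bound the communication. This is trivial for $p=0$, so let $p>0$. Then $(X^n,Y^n)$ has full support. Hence, with $U,V$ as in Lemma~\ref{lem:basic}, the laws $P_{UV}$ and $P_U\times P_V$ have the same null sets.

Let $\mathcal C$ be a code used in round $t$ on one of Alice's links. Fix a value of $(M_{12}^{t-1},M_{13}^{t-1})$ of positive probability. As in Lemma~\ref{lem:basic}(ii), this is an event $\{U\in S,\ V\in S'\}$ on which Alice's view is a function of $U$ and the other two views are functions of $V$. So $\mathcal C=f(U)=g(V)$ almost surely on this event, for some $f$ and $g$.

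Under $P_U\times P_V$ conditioned on $S\times S'$, the sets $f(U)$ and $g(V)$ are thus both independent and almost surely equal. For each of the countably many strings $w$, the event $\{w\in f(U)\}$ is then independent of itself. Hence $f(U)$ is almost surely constant on $S\times S'$, under $P_{UV}$ as well. In other words, $\mathcal C$ is determined by $(M_{12}^{t-1},M_{13}^{t-1})$.

Once the transcript on one of Alice's links is fixed, the proof of Lemma~\ref{lem:basic}(i) therefore applies to the other. Averaging gives
\[
\mathbb E[L_{12}]\geq H(M_{12}|M_{13}),\qquad
\mathbb E[L_{13}]\geq H(M_{13}|M_{12}).
\]
By \eqref{eq:one}, and by the same expansion with the two transcripts in the opposite order,
\begin{align*}
nH(Z)&\leq n\epsilon_4+n\epsilon_2+H(M_{13}|M_{12}),\\
nH(Z)&\leq n\epsilon_4+I(Z^n;M_{13}|Y^n)+H(M_{12}|M_{13}).
\end{align*}
As in \eqref{eq:three}--\eqref{eq:four},
\[
I(Z^n;M_{13}|Y^n)\leq I(Z^n,Y^n;M_{13})\leq n\epsilon_1+n\epsilon_3.
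\]
Thus $R_{12},R_{13}\geq H(Z)$, and $R_{23}\geq H(Z)$ follows by symmetry.
\end{proof}

\end{document}
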